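# A Cube-Root Oracle Complexity Law for Barrier-Smoothed Bilevel Optimization with Convex Lower Levels on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel optimization in which a smooth convex lower problem on a known polytope is smoothed by the logarithmic barrier. With lower smoothness $\ell$, diameter $D$ and barrier parameter $\mu$, acceleration solves the lower problem in about $\sqrt\kappa$ oracle calls, where $\kappa=\ell D^2/\mu$. We show that the worst-case cost over all polytopes is $\widetilde\Theta(\kappa^{1/3})$, and that this cost is paid for every outer step.

Suppose the smoothed outer objective is $L$-smooth with initial gap $\Delta$, and the lower problem has dimension at most $d$ and strong convexity $\rho\ge0$. Reaching squared gradient norm $\epsilon$ then takes
$$\widetilde\Theta\big(\min\{\kappa^{1/3},\sqrt{\ell/\rho},\,d\}\cdot L\Delta/\epsilon\big)$$
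exact value-and-gradient calls, once both factors exceed absolute constants. The remaining regularity constants enter the upper bound only logarithmically, and the lower bound needs them to be polynomially large. The algorithm is deterministic, and the lower bound covers all randomized algorithms. We count oracle calls and do not bound arithmetic cost.

## 1 Introduction

Active constraints in the lower level make a bilevel objective nonsmooth. One remedy is to replace the lower feasible polytope $Y$ by its logarithmic barrier $\phi$ and solve
$$
\min_{x\in\mathbb R^{d_x}}F_\mu(x):=f(x,y_\mu^\star(x)),\qquad y_\mu^\star(x):=\arg\min_{y\in\operatorname{int}Y}\ g(x,y)+\mu\phi(y).
$$
We call $x$ *$\epsilon$-stationary* if $\|\nabla F_\mu(x)\|^2\le\epsilon$.

Hong and Grigas (2026) find such a point in $\widetilde O(\epsilon^{-3/2})$ outer iterations by tracking $y_\mu^\star(x)$ in the metric $\nabla^2\phi$. Their curvature constant comes entirely from the barrier. It is proportional to $\mu$, so their analysis needs at least order $\ell/\mu$ inner steps to contract the tracking error by a constant factor. They leave weaker lower-level curvature as future work.

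How much is the curvature of the barrier worth? On a polytope of diameter $D$, the term $\mu\phi$ is $4\mu/D^2$-strongly convex, which suggests the accelerated cost $\sqrt\kappa$. However, a polyhedral barrier can be this flat in only a few directions: the $k$th smallest eigenvalue of its Hessian is at least $4k/D^2$. Balancing $k$ cutting planes against $\sqrt{\kappa/k}$ accelerated steps suggests $\kappa^{1/3}$ instead. The obstacle is that the flat directions change from point to point, and the relevant point is unknown. We overcome this and prove that no further polynomial gain is possible.

### 1.1 Our Contributions

- **A cube-root method for every polytope.** For any smooth convex lower objective, we reach the Dikin neighborhood of the barrier minimizer from a cold start in $\widetilde O(\kappa^{1/3})$ calls. The bound does not depend on the dimension or the number of constraints (Theorem 1).
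- **A lower bound from the Dikin spectrum.** If the barrier Hessian has $k$ sufficiently small eigenvalues at one point, every randomized algorithm needs $\Omega(k)$ calls for one lower solve. It needs $\Omega(kL\Delta/\epsilon)$ calls for the bilevel problem when the remaining regularity constants may be polynomially large (Theorem 2).
- **Matching worst-case complexity.** For that class, the two bounds agree up to logarithms, jointly in $\ell,D,\mu,\rho,d,L,\Delta$ and $\epsilon$ (Theorem 3). On polytopes of bounded diameter and without further lower curvature, the inner count $\ell/\mu$ improves to $(\ell/\mu)^{1/3}$ and no further.
- **The exponent of every polytope family.** For any family of bounded diameter, the growth of the Dikin spectrum determines the optimal exponent of $\ell/\mu$ for a lower solve (Theorem 4).

### 1.2 Related Work

Barrier smoothing of bilevel problems appears in Tsaknakis et al. (2023) and Jiang et al. (2024). The latter allow coupled constraints and linear lower objectives, and obtain $\widetilde O(\mu^{-4.5}\epsilon^{-1})$ in our convention. Their bound does not separate out $L$, so its exponent is not directly comparable to ours. Our outer step is a linearized form of the proxy gradient of Kwon et al. (2023). Chen et al. (2025) showed that accurate inner solves give the $\epsilon^{-1}$ rate without constraints, and Ji (2025) proved condition-number lower bounds in that setting.

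The closest algorithmic work is by Martínez-Rubio et al. (2026) and Loginov et al. (2026), who obtain cubic decay of the error on the $\ell_1$ ball. We use the mechanism of the former: a query gives either descent or a deep cut. Liu et al. (2023) obtain a cube-root bound for quadratics whose Hessian has bounded trace. Here the objective has no trace bound and the polytope is arbitrary. Our new ingredient is a log-concave measure that handles the varying barrier metric, combined with a theorem of Ball and Prodromou (2009). Its normalizing constant is an analogue of the Wills functional (Vitale, 1996).

The lower bounds use a locally smoothed maximum, following Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). We need randomized hardness in dimension proportional to the number of calls, a regime studied for regression by Braverman et al. (2020), and we prove it by a direct search argument. The outer chain, its random rotation and its gating adapt Carmon et al. (2020) and Arjevani et al. (2023).

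## 2 Problem Formulation and Algorithm

Let $Y=\{y\in\mathbb R^n:Ay\le b\}$ be compact, with nonempty interior and Euclidean diameter at most $D$. Set
$$\phi(y)=-\sum_{i=1}^m\log(b-Ay)_i,\qquad H(y)=\nabla^2\phi(y),\qquad \|u\|_y^2=u^\top H(y)u .$$
The Bregman divergence is $B(y,c)=\phi(y)-\phi(c)-\langle\nabla\phi(c),y-c\rangle$.

**Assumption 1 (Objective regularity).** The functions $f,g$ are $C^2$, and on $\mathbb R^{d_x}\times Y$:

- **(A1)** $\rho I\preceq\nabla^2_{yy}g\preceq\ell I$, where $0\le\rho\le\ell$.
- **(A2)** $\nabla F_\mu$ is $L$-Lipschitz and $F_\mu(0)-\inf F_\mu\le\Delta$.
- **(A3)** The norms of $\nabla f,\nabla_xg,\nabla^2f,\nabla^2g$, and the Lipschitz constants of both Hessians, are at most $\Lambda$, where $\Lambda\ge1$.

Since $H\succ0$, the map $y_\mu^\star$ is well defined and differentiable even when $\rho=0$. The dimension $d_x$ is unrestricted.

### 2.1 Oracle Model and Centering

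An algorithm knows $A,b,\mu$ and the constants above. One call returns the values and gradients of $f$ and $g$ at a chosen point. Other computation is free. A randomized algorithm must succeed with probability at least $1/2$ on every instance.

We also isolate the lower-level task. In the *centering problem*, the oracle describes a convex function $h$ with $\ell$-Lipschitz gradient on $Y$. Writing $y^h=\arg\min(h+\mu\phi)$, the goal is a point with
$$\|y-y^h\|_{y^h}\le\eta .$$
This is the Dikin neighborhood in which Hong and Grigas initialize and maintain their exact tracker.

### 2.2 A Barrier-Centroid Algorithm

The method is tuned by one geometric quantity.

**Definition 1 (Dikin index).** Let $N$ be the least integer $N\ge2$ such that
$$
\sup_{y\in\operatorname{int}Y}\log\det\Big(I+\frac{\ell}{\mu N^2}H(y)^{-1}\Big)\le N .
$$
Let $J$ be the least integer $J\ge3$ with $J\ge40N\log J$, so that $J=O(N\log N)$.

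For $c\in\operatorname{int}Y$ and $\beta,\tau>0$, let $\nu_{c,\beta,\tau}$ be the probability measure on $\mathbb R^n$ with density proportional to $e^{-V}$, where
$$
V(u)=\min_{y\in\operatorname{int}Y}\Big\{\beta B(y,c)+\frac{\|u-y\|^2}{2\tau^2}\Big\}.
$$
Put $\psi=h+\mu\phi$. A query at $q$ gives the minorant
$$m_q(y)=h(q)+\langle\nabla h(q),y-q\rangle+\mu\phi(y).$$
The *model* $\underline\psi$ is the maximum of the minorants collected so far.

**Algorithm 1 (Barrier-centroid method).** *Input:* an oracle for $h$ and a tolerance $\mathrm{tol}>0$.

Query any interior point. Set $v=\arg\min\underline\psi$ and $\Gamma=\ell D^2/2$. While $\Gamma>\mathrm{tol}$, run the following phase.

1. Set $c=\arg\min\underline\psi$, $S=\mathbb R^n$, and
$$\beta=\frac{\mu N}{\Gamma},\qquad\gamma^2=\frac{N\Gamma}{8\ell},\qquad\tau^2=\frac{\gamma^2}{2\log J}.$$
2. Repeat $2N+J$ times:
   - Let $u$ be the mean of $\nu_{c,\beta,\tau}$ conditioned on $S$. Let $\bar u$ be its Euclidean projection onto $Y$.
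   - If $\|u-\bar u\|>\gamma$, intersect $S$ with $\{w:\langle u-\bar u,w-u\rangle\le0\}$ and end this round.
   - Otherwise set
   $$q=(1-\tfrac1N)v+\tfrac1N\bar u,\qquad q^+=\arg\min_y\{m_q(y)+\tfrac\ell2\|y-q\|^2\},\qquad G=\ell(q-q^+).$$
   - If $\psi(q^+)\le\psi(v)-\Gamma/(4N)$, set $v=q^+$. Otherwise intersect $S$ with $\{w:\langle G,w-u\rangle\le0\}$.
3. Halve $\Gamma$.

*Output:* $v$.

All queries are strictly feasible. For the bilevel problem, start at $x=0$ and run Algorithm 1 twice per outer step. The run on $g(x,\cdot)$ gives a point $z$. The run on $g(x,\cdot)+\lambda^{-1}\langle\nabla_yf(x,z),\cdot\rangle$ gives a point $y$. Form
$$
q^x=\nabla_xf(x,z)+\lambda\big(\nabla_xg(x,y)-\nabla_xg(x,z)\big).\tag{1}
$$
Stop if $\|q^x\|\le\frac34\sqrt\epsilon$, and otherwise move to $x-q^x/L$. Appendix C.2 specifies $\lambda$ and the tolerance.

## 3 Complexity Analysis under Dikin Geometry

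We first record the geometric estimates and then state the complexity bounds. All proofs are in the appendices.

### 3.1 Dikin Geometry

**Notation.** Let $\sigma_1(y)\le\dots\le\sigma_n(y)$ be the eigenvalues of $H(y)$. Put
$$\kappa=\frac{\ell D^2}{\mu},\qquad P=\sum_{\theta\in(\ell,\mu,D,L,\Delta,\epsilon)}\big(\theta+\theta^{-1}\big).$$

**Proposition 1 (Few flat directions).** For every $y\in\operatorname{int}Y$, we have $\operatorname{tr}H(y)^{-1}\le D^2/4$. Consequently,
$$\sigma_k(y)\ge 4k/D^2,\qquad N\le2+\min\{\kappa^{1/3},\,n\log(1+\kappa)\}.$$

The trace bound follows directly from the Ball–Prodromou theorem. The next proposition turns such pointwise information into a global estimate, without comparing Hessians at different points.

**Proposition 2 (Gaussian domination).** The measure $\nu_{c,\beta,\tau}$ is well defined and log-concave. For every $\hat y\in\operatorname{int}Y$ and every Borel set $S$,
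$$
\nu_{c,\beta,\tau}(S)\ge\frac{e^{-\beta B(\hat y,c)}}{\sup_y\det\big(I+(\beta\tau^2)^{-1}H(y)^{-1}\big)}\ \Pr(\hat y+\tau\xi\in S),
$$
where $\xi$ is a standard Gaussian vector.

Thus one measure dominates a Gaussian around every candidate minimizer. Cuts through its centroid remove mass quickly, while cuts that stay far from the minimizer leave that Gaussian nearly intact. This limits the number of cuts.

### 3.2 Upper and Lower Bounds

**Theorem 1 (Upper bound on every polytope).**

1. Algorithm 1 returns $v$ with $\psi(v)-\min\psi\le\mathrm{tol}$ after $O\big(N\log N\,\log(2+\ell D^2/\mathrm{tol})\big)$ calls. For $\eta\le1$, the choice $\mathrm{tol}=\mu\eta^2/4$ solves the centering problem.
2. Under Assumption 1, the outer method finds an $\epsilon$-stationary point in $O\big((1+L\Delta/\epsilon)\,N\log N\,\log(P\Lambda)\big)$ calls.

Conversely, flat directions at a single point force many calls.

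**Theorem 2 (Lower bound on every polytope).** There are absolute constants $c_0,C_0>0$ with the following property. Suppose $200\le k\le n$ and some $z\in\operatorname{int}Y$ satisfies
$$2001\,\mu k^2\sigma_k(z)\le\ell.\tag{2}$$

1. Every randomized algorithm for centering with $\eta\le1/4000$ needs more than $k/100$ calls, even if $h$ is $\mu\sigma_1(z)$-strongly convex.
2. If $\rho\le\mu\sigma_1(z)$, $L\Delta/\epsilon\ge C_0$ and $\Lambda\ge P^{C_0}$, every randomized algorithm needs at least $c_0kL\Delta/\epsilon$ calls to find an $\epsilon$-stationary point under Assumption 1.

The two bounds meet in the worst case over polytopes.

**Theorem 3 (Optimal complexity).** Consider all polytopes of diameter at most $D$ and dimension at most $d$. With $\ell/0=\infty$, set
$$\mathcal K=\min\{\kappa^{1/3},\ \sqrt{\ell/\rho},\ d\}.$$

1. Under Assumption 1, a deterministic algorithm finds an $\epsilon$-stationary point in $O\big((1+\mathcal K)(1+L\Delta/\epsilon)\log^3(P\Lambda)\big)$ calls.
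2. If $\mathcal K\ge10^4$, there is a cube in this class on which every randomized algorithm needs $\Omega(\mathcal K)$ calls for centering with $\eta\le1/4000$. If also $L\Delta/\epsilon\ge C_0$ and $\Lambda\ge P^{C_0}$, finding an $\epsilon$-stationary point on this cube takes $\Omega(\mathcal KL\Delta/\epsilon)$ calls.

**Remark (Scope).** The cube root is the active term when $\rho\le\ell\kappa^{-2/3}$ and $d\ge\kappa^{1/3}$. For fixed $\rho>0$ and $\mu\downarrow0$, one of the other terms takes over. The smoothness $L$ is a separate parameter, and for a given pair $(f,g)$ it may itself grow as $\mu$ decreases. The hard instances are strongly convex in $y$ and have $f$ bounded below, so they meet the standing assumptions of Hong and Grigas on $\mathbb R^{d_x}\times Y$.

### 3.3 Extension to Families of Polytopes

Let $\mathcal Y$ be any family of polytopes of diameter at most $D$, each with a fixed inequality description. With $\inf\emptyset=\infty$, define
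$$
\underline\sigma_k=\inf\{\sigma_k(z):Y\in\mathcal Y,\ \dim Y\ge k,\ z\in\operatorname{int}Y\},\qquad p=\liminf_{k\to\infty}\frac{\log\underline\sigma_k}{\log k}.
$$
Let $Q(s)$ be the worst-case randomized complexity over $\mathcal Y$ of centering with $\ell/\mu=s$ and $\eta=1/4000$.

**Theorem 4 (Exponent of a family).** We have $p\in[1,\infty]$ and
$$\limsup_{s\to\infty}\frac{\log(1+Q(s))}{\log s}=\frac1{p+2}.$$
Algorithm 1 attains this exponent. Every value in $[0,1/3]$ occurs for a family of boxes.

## 4 Discussion

The gain over acceleration comes from the polyhedral form of the barrier, and self-concordance alone does not give it. For example, the barrier $-\log(1-\|y\|^2)$ of the unit ball has Hessian $2I$ at the origin. The proof of Theorem 2(1) uses only self-concordance, so it gives $\Omega(\sqrt{\ell/\mu})$ for this barrier in high dimension.

Our results concern $F_\mu$ and exact oracles. Algorithm 1 uses function values and centroids of log-concave measures, so a round costs far more arithmetic than a barrier-metric step. We do not know whether a method using only barrier-Hessian solves can match its rate. We also do not determine the bilevel complexity when $\Lambda$ stays fixed as $\mu$ and $\epsilon$ decrease.

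## Appendix A. Standard Facts

**Self-concordance** (Nesterov, 2004, §4.1). Let $c\in\operatorname{int}Y$ and $r=\|y-c\|_c$. For interior $y$,
$$B(y,c)\ge r-\log(1+r).\tag{3}$$
If $r<1$, then $y$ is interior and
$$(1-r)^2H(c)\preceq H(y)\preceq(1-r)^{-2}H(c),\qquad B(y,c)\le\frac{r^2}{2(1-r)^2}.\tag{4}$$
The derivative of $H$ in direction $u$ lies between $\pm2\|u\|_yH(y)$. Since $Y$ is bounded, $\nabla\phi$ is a diffeomorphism from $\operatorname{int}Y$ onto $\mathbb R^n$.

**Growth.** Let $h$ be convex and continuous on $Y$, and let $c$ minimize $h+\mu\phi$. Then $-\mu\nabla\phi(c)\in\partial h(c)$, so
$$(h+\mu\phi)(y)\ge(h+\mu\phi)(c)+\mu B(y,c).\tag{5}$$

**Cube sections** (Ball and Prodromou, 2009). For every subspace $\mathcal E\subseteq\mathbb R^m$, there is a random vector $w\in\mathcal E\cap[-1,1]^m$ with $\mathbb E\langle w,w'\rangle^2\ge\|w'\|^2$ for all $w'\in\mathcal E$.

**Centroid cuts** (Lovász and Vempala, 2007, Lemma 5.12). Under a log-concave density, every halfspace containing the mean has probability at least $1/e$.

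**Acceleration** (Tseng, 2008). From an interior point $y_0$, the accelerated proximal gradient method uses $O(j)$ feasible calls to reach a $\psi$-gap of at most $2\ell\|y_0-y^h\|^2/j^2$.

## Appendix B. Proofs for Dikin Geometry

### B.1 Proof of Proposition 1

Let $\bar A=\operatorname{Diag}(b-Ay)^{-1}A$, so that $H(y)=\bar A^\top\bar A$. Apply the cube-section theorem to the range of $\bar A$, and write $w=\bar Av$. Since $\|\bar Av\|_\infty\le1$, both $y+v$ and $y-v$ lie in $Y$. Hence $\|v\|\le D/2$.

For a vector $e$, the choice $w'=\bar AH(y)^{-1}e$ gives $\mathbb E\langle v,e\rangle^2\ge e^\top H(y)^{-1}e$. Summing over an orthonormal basis proves the trace bound. In particular, $k/\sigma_k(y)\le D^2/4$.

The log-determinant in Definition 1 is therefore at most $\kappa/(4N^2)$, and also at most $n\log(1+\kappa)$. This gives the bound on $N$. ∎

### B.2 Proof of Proposition 2

The function $V$ is a partial minimum of a jointly convex function, so it is convex.

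For $\zeta\in\mathbb R^n$, let $y(\zeta)$ solve $\beta\tau^2(\nabla\phi(y)-\nabla\phi(c))=\zeta$, and put $u(\zeta)=y(\zeta)+\zeta$. The optimality condition shows that $y(\zeta)$ is the minimizer defining $V(u(\zeta))$. Every $u$ has exactly one such minimizer, so $\zeta\mapsto u(\zeta)$ is a bijection.

Its Jacobian is $I+(\beta\tau^2)^{-1}H(y(\zeta))^{-1}$, and $V(u(\zeta))\ge\|\zeta\|^2/(2\tau^2)$. Changing variables gives
$$
\int e^{-V(u)}du\le(2\pi\tau^2)^{n/2}\sup_y\det\big(I+(\beta\tau^2)^{-1}H(y)^{-1}\big),
$$
which is finite by Proposition 1.

On the other hand, $V(u)\le\beta B(\hat y,c)+\|u-\hat y\|^2/(2\tau^2)$ for all $u$. Integrating $e^{-V}$ over $S$ and dividing proves the claim. ∎

## Appendix C. Proof of Theorem 1

### C.1 The Lower-Level Solver

We show that $\psi(v)-\min\underline\psi\le\Gamma$ holds between phases. It holds initially by smoothness.

Fix a phase that starts with point $v_0$ and model $\underline\psi_0$. Let $\hat y$ and $\hat\psi$ be the minimizer and minimum of the model at the *end* of the phase. Suppose, for a contradiction, that the final $v$ has $\psi(v)-\hat\psi>\Gamma/2$. Since $\psi(v)$ never increases, this inequality holds throughout the phase.

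**Location of the comparator.** Models only increase and never exceed $\psi$. By (5),
$$\mu B(\hat y,c)\le\underline\psi_0(\hat y)-\underline\psi_0(c)\le\hat\psi-\min\underline\psi_0\le\psi(v_0)-\min\underline\psi_0\le\Gamma .$$
Hence $\beta B(\hat y,c)\le N$.

**Number of cuts.** We have $\psi(v_0)-\hat\psi\le\Gamma$, and each update of $v$ lowers $\psi(v)$ by at least $\Gamma/(4N)$. There are therefore fewer than $2N$ updates, so at least $J$ rounds make a cut.

**Depth of the cuts.** We claim that every cut has a nonzero normal $e$ with
$$\langle e,u-\hat y\rangle\ge\gamma\|e\|.\tag{6}$$
For $e=u-\bar u$, the projection inequality gives $\langle e,u-\hat y\rangle\ge\|e\|^2>\gamma\|e\|$.

For $e=G$, optimality of $q^+$ gives $\nabla m_q(q^+)=G$, and smoothness gives $m_q(q^+)\ge\psi(q^+)-\|G\|^2/(2\ell)$. By convexity, for all $y$,
$$m_q(y)\ge\psi(q^+)+\langle G,y-q\rangle+\frac{\|G\|^2}{2\ell}.$$
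Apply this at $v$ and at $\hat y$, where $m_q(v)\le\psi(v)$ and $m_q(\hat y)\le\hat\psi$. Adding the two inequalities with weights $N-1$ and $1$ yields
$$
\langle G,\bar u-\hat y\rangle\ge N\big(\psi(q^+)-\psi(v)\big)+\big(\psi(v)-\hat\psi\big)+\frac{N\|G\|^2}{2\ell}>\frac\Gamma4+\frac{N\|G\|^2}{2\ell}\ge2\gamma\|G\| .
$$
Thus $G\ne0$, and (6) follows from $\|u-\bar u\|\le\gamma$.

**Mass comparison.** Let $S$ be the set after $J$ cuts. By the centroid inequality,
$$\nu_{c,\beta,\tau}(S)\le(1-1/e)^J\le e^{-0.45J}.$$
By (6), each cut removes $\hat y+\tau\xi$ with probability at most $\frac12e^{-\gamma^2/(2\tau^2)}=1/(2J)$. Hence $\Pr(\hat y+\tau\xi\in S)\ge1/2$.

Next, $(\beta\tau^2)^{-1}=16\log J\cdot\ell/(\mu N^2)$. Since $\log(1+\alpha s)\le\alpha\log(1+s)$ for $\alpha\ge1$ and $s\ge0$, the log-determinant in Proposition 2 is at most $16N\log J$. That proposition now gives
$$0.45J\le\log2+N+16N\log J<18N\log J,$$
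contradicting the choice of $J$. The invariant follows.

Each round uses at most two calls, and there are $O(\log(2+\ell D^2/\mathrm{tol}))$ phases. Finally, $r-\log(1+r)$ is increasing and is at least $r^2/4$ on $[0,1]$. By (3) and (5), a gap of at most $\mu\eta^2/4$ implies $\|v-y^h\|_{y^h}\le\eta$. ∎

### C.2 The Outer Method

**Response to a linear perturbation.** Fix $x$ and put $R=D^2/(4\mu)$. Let $y(\theta)$ minimize $g(x,y)+\mu\phi(y)+\langle\theta,y\rangle$. Its Jacobian is $-M(\theta)$, where $M=(\nabla^2_{yy}g+\mu H)^{-1}$ is evaluated at $y(\theta)$. Proposition 1 gives $\|M\|\le R$.

Along a unit-speed line in $\theta$, we have $\|\dot y\|\le R$ and $\mu\|\dot y\|_y^2\le R$. Also $M(\mu H)M\preceq M$. Differentiating $M$ almost everywhere, and using (A3) and self-concordance, gives
$$\|\dot M\|\le\Lambda R^3+2R\sqrt{R/\mu}.$$
Consider $\Xi(\theta)=\nabla_xg(x,y(\theta))$. Its Jacobian $\Xi'=-\nabla^2_{xy}g\,M$ has norm at most $\Lambda R$ and Lipschitz constant at most
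$$\Lambda'=\Lambda R^2+\Lambda\big(\Lambda R^3+2R\sqrt{R/\mu}\big).$$

**Proxy-gradient error.** Implicit differentiation gives
$$\nabla F_\mu(x)=\nabla_xf(x,y(0))+\Xi'(0)\nabla_yf(x,y(0)).$$
Suppose both inner outputs are within distance $\varsigma$ of their exact minimizers. Taylor expansion of $\Xi$ in (1) gives
$$\|q^x-\nabla F_\mu(x)\|\le\frac{\Lambda'\Lambda^2}{2\lambda}+\Lambda(1+2\lambda+\Lambda R)\varsigma .$$
Choose
$$\lambda=\frac{4\Lambda'\Lambda^2}{\sqrt\epsilon},\qquad\varsigma=\frac{\sqrt\epsilon}{8\Lambda(1+2\lambda+\Lambda R)},\qquad\mathrm{tol}=\frac{\varsigma^2}{2R}.$$
Both inner objectives are $1/R$-strongly convex, so this tolerance guarantees distance $\varsigma$. The error is then at most $\sqrt\epsilon/4$, and $\log(2+\ell D^2/\mathrm{tol})=O(\log(P\Lambda))$.

**Descent.** If the method stops, then $\|\nabla F_\mu(x)\|\le\sqrt\epsilon$. Otherwise the error is at most $\|q^x\|/3$, so
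$$F_\mu(x-q^x/L)\le F_\mu(x)-\frac{\|q^x\|^2}{6L}\le F_\mu(x)-\frac{3\epsilon}{32L}.$$
There are at most $1+11L\Delta/\epsilon$ outer steps. ∎

## Appendix D. Proof of Theorem 2

### D.1 A Hidden Center

Write $\sigma_i=\sigma_i(z)$, with orthonormal eigenvectors $e_i$ of $H(z)$. Define $t(y)\in\mathbb R^k$ by $t_i(y)=\sqrt{\sigma_i}\langle e_i,y-z\rangle$, so that $\|t(y)-t(y')\|\le\|y-y'\|_z$. Set
$$a=\frac1{10\sqrt k},\qquad\delta=\frac a{4k},\qquad\mathcal G=\Big\{\frac ak,\frac{2a}k,\dots,a\Big\}.$$
On $\mathbb R^k$, define
$$h_0(v)=\max_{\|\zeta\|_1\le1}\Big\{\langle\zeta,v\rangle-\frac\delta2\|\zeta\|^2\Big\},\qquad\bar h(v)=\frac{5\mu}a\,\mathbb E\,h_0(v+\delta Z).$$
Here the coordinates of $Z$ are independent, with a fixed smooth even density supported in $[-1,1]$.

The function $h_0$ is convex and $1/\delta$-smooth, and $\max\{0,\|v\|_\infty-\delta/2\}\le h_0(v)\le\|v\|_\infty$. With Jensen's inequality, this gives
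$$
0\preceq\nabla^2\bar h\preceq2000\mu k^2I,\qquad\bar h(v)\ge\frac{5\mu}a\max\{0,\|v\|_\infty-\tfrac\delta2\},\qquad\bar h(0)\le\frac{5\mu}{4k}.\tag{7}
$$
For $\omega\in\mathcal G^k$, put
$$g_0(y)=-\mu\langle\nabla\phi(z),y\rangle+\frac{\mu\sigma_1}2\|y-z\|^2,\qquad g^\omega(y)=g_0(y)+\bar h(t(y)-\omega).$$
By (2) and (7), $\mu\sigma_1I\preceq\nabla^2g^\omega\preceq\ell I$. Let $y^\omega$ minimize $g^\omega+\mu\phi$.

**Lemma 1 (The center encodes $\omega$).** We have $\|t(y^\omega)-\omega\|_\infty\le a/200$ and $\|y^\omega-z\|_z\le1/4$.

*Proof.* Up to a constant, $g_0+\mu\phi$ equals $\mu B(y,z)+\frac{\mu\sigma_1}2\|y-z\|^2$. The point $y'=z+\sum_{i\le k}\omega_ie_i/\sqrt{\sigma_i}$ has $t(y')=\omega$ and $\|y'-z\|_z\le0.1$. Comparing $y^\omega$ with $y'$, and using (4), (7) and $k\ge200$, gives
$$\bar h(t(y^\omega)-\omega)+\mu B(y^\omega,z)\le\mu\Big(\frac5{4k}+\frac{0.01}{1.62}+0.005\Big)\le0.019\mu .$$
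Both terms on the left are nonnegative. By (7),
$$\|t(y^\omega)-\omega\|_\infty\le\delta/2+0.0038a\le a/200.$$
The second claim follows from (3), because $\frac14-\log\frac54>0.019$. ∎

Let $\mathcal I(v)=\{i:|v_i|\ge\|v\|_\infty-3\delta\}$. The *coordinate oracle* for $\omega$ answers a query $t\in\mathbb R^k$ with the pairs $(i,\omega_i)$ for $i\in\mathcal I(t-\omega)$.

**Lemma 2 (Locality).** The query and this answer determine $\|t-\omega\|_\infty$, and the value and gradient of $\bar h$ at $t-\omega$.

*Proof.* The norm is attained on $\mathcal I(t-\omega)$. The maximizer defining $h_0(v)$ is $\nabla h_0(v)$. Its coordinates are $\operatorname{sign}(v_i)(|v_i|-\vartheta)_+/\delta$ for some $\vartheta\ge0$. They have modulus at most one, so $\vartheta\ge\|v\|_\infty-\delta$.

After convolution, $\partial_i\bar h$ therefore vanishes on the open set $\{v:|v_i|<\|v\|_\infty-3\delta\}$. Shrinking the coordinates outside $\mathcal I(v)$ to zero stays in these sets, so it changes neither $\bar h$ nor $\nabla\bar h$. ∎

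### D.2 The Search Bound

Say that $t$ *hits* $\omega$ if $|t_i-\omega_i|\le a/100$ for at least $k/2$ indices.

**Lemma 3.** Let $\omega$ be uniform on $\mathcal G^k$. An algorithm making at most $k/100$ coordinate-oracle calls outputs a point that hits $\omega$ with probability at most $1/4$.

*Proof.* We simulate the algorithm by *tests* "is $\omega_i=s$?", with $s\in\mathcal G$. Coordinate $i$ is *found* once a test on it succeeds. We skip repeated tests and tests on found coordinates, since their answers are known. Given the past, each performed test succeeds with probability at least $1/k$.

**Cost of the simulation.** For a query $t$, scan the pairs $(i,s)$ in decreasing order of $|t_i-s|$ until reaching one with $\omega_i=s$. This takes at most $k$ tests in expectation and determines $\vartheta=\|t-\omega\|_\infty$.

Next, test all pairs with $\vartheta-3\delta\le|t_i-s|\le\vartheta$. The grid spacing is $4\delta$, so there are at most $2k$ such pairs. The oracle's answer is now known.

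At the output $t$, test all pairs with $|t_i-s|\le a/100$. The expected total number of tests is at most
$$3k\cdot\frac k{100}+k\Big(\frac k{50}+1\Big)\le0.055k^2 .$$
If the output hits $\omega$, at least $k/2$ coordinates are found.

**Cost of finding a coordinate.** Fix $i$, and condition on the random seed and all other coordinates. Until a test on $i$ succeeds, the tests on $i$ follow a fixed list of $r\le k$ distinct values. The coordinate is found with probability $r/k$, and the expected number of tests on it is
$$\sum_{j=1}^r\Big(1-\frac{j-1}k\Big)\ge\frac r2 .$$
Summing over $i$, the expected number of found coordinates is at most $(2/k)\cdot0.055k^2=0.11k$. Markov's inequality bounds the hitting probability by $0.22$. ∎

**Proof of Theorem 2(1).** Take $h=g^\omega$ with $\omega$ uniform. By Lemma 2, each call can be simulated by one coordinate-oracle call.

Suppose $\|y-y^\omega\|_{y^\omega}\le1/4000$. Lemma 1 and (4) give $\|t(y)-t(y^\omega)\|\le1/3000$. At most $(200/(3000a))^2=4k/9$ coordinates of this difference exceed $a/200$ in modulus. By Lemma 1, $t(y)$ hits $\omega$. Lemma 3 thus bounds the average success probability by $1/4$. ∎

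### D.3 A Chain of Hidden Centers

We build a chain of $T$ links in $x$, in which link $j$ stays invisible until a fresh center $y^{\omega^j}$ has been located. Below, $C_1$ and $C_2$ are absolute constants.

**Construction.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi(s)=17(\pi/2+\arctan s)$. Then $0<\Phi<54$, $\Phi'>0$, and $\Phi'\ge1$ on $[-4,4]$.

For $w\in\mathbb R^T$, with $w_0=4$, and for $1\le j\le T$, define
$$
E_j=-\chi(w_{j-1}-3)\Phi(w_j),\qquad
\Theta_j=\prod_{i\ge j}\big(1-\chi(w_i-1)\big),\qquad
W_j=\chi(w_{j-1}-2)\prod_{i\ge j}\big(1-\chi(w_i-2)\big).
$$
The weights $W_j$ are nonnegative, and their sum telescopes to at most one. The sum $E=\sum_jE_j$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Hence $\|\nabla E\|\le C_1\sqrt T$ and $\|\nabla^2E\|\le C_1$.

Put $R_0=10(C_1+1)\sqrt T$ and
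$$
\Pi(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\big(1-\chi(s/R_0-1)\big)ds,\qquad
\Psi(x)=\frac{R_0^2}5\Big(\sqrt{1+\|x\|^2/R_0^2}-1\Big).
$$
The map $\Pi$ is the identity on the ball of radius $R_0$. It is 1-Lipschitz and has norm at most $2R_0$. Its second and third derivatives are $O(R_0^{-1})$ and $O(R_0^{-2})$.

Let $U$ have orthonormal columns $u_1,\dots,u_T\in\mathbb R^{d_x}$, and set $w=w(x)=U^\top\Pi(x)$. Define the gate
$$\Upsilon(v)=\prod_{i\le k}\big(1-\chi(200|v_i|/a-1)\big).$$
It is smooth, equals $1$ when $\|v\|_\infty\le a/200$, and vanishes when $\|v\|_\infty\ge a/100$. For $\omega^1,\dots,\omega^T\in\mathcal G^k$, the instance is
$$
\begin{aligned}
g(x,y)&=g_0(y)+\sum_jW_j(w)\,\bar h(t(y)-\omega^j),\\
f(x,y)&=\Psi(x)+\sum_jE_j(w)\Big[1-\Theta_j(w)\big(1-\Upsilon(t(y)-\omega^j)\big)\Big].
\end{aligned}
$$
Condition (A1) follows from (2), (7) and $\sum_jW_j\le1$.

**Lemma 4 (The outer objective).** We have $F_\mu(x)=\Psi(x)+E(w(x))$. This function is $C_2$-smooth with initial gap at most $54T$. If $w_T(x)<4$, then $\|\nabla F_\mu(x)\|\ge1/5$.

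*Proof.* Suppose $E_j\Theta_j\ne0$. Then $w_{j-1}>3$ and $w_i<2$ for all $i\ge j$. Hence $W_j=1$, the other weights vanish, and $y_\mu^\star(x)=y^{\omega^j}$. By Lemma 1 the $j$th gate equals one at this point. This proves the formula. The smoothness and gap bounds follow from the bounds on $E$, $\Pi$ and $\Psi$.

If $\|x\|\ge R_0$, then $\|\nabla F_\mu(x)\|\ge R_0/(5\sqrt2)-C_1\sqrt T\ge1$. Otherwise $w=U^\top x$. Let $j$ be the first index with $w_j<4$. For some $\theta\in[1/\sqrt2,1]$,
$$\langle u_j,\nabla F_\mu(x)\rangle\le-\Phi'(w_j)+\theta w_j/5 .$$
This is at most $-1+4/5$ if $w_j\ge-4$, and at most $-4/(5\sqrt2)$ if $w_j<-4$. ∎

**Lemma 5 (Sequential discovery).** Draw $U,\omega^1,\dots,\omega^T$ independently and uniformly, with $d_x$ sufficiently large. An algorithm making $Q\le kT/300$ calls outputs a point with $w_T\ge4$ with probability less than $1/2$.

*Proof.* **An auxiliary oracle.** Suppose $w_i(x)<1$ for all $i\ge j$. In a neighborhood of the query, the formulas for $f$ and $g$ simplify in three ways:

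- All summands with index greater than $j$ vanish.
- All factors with index at least $j$ inside the products defining $\Theta$ and $W$ equal one.
- The $j$th summand of $f$ becomes $E_j(w)\Upsilon(t(y)-\omega^j)$.

The auxiliary oracle starts in stage $1$, and in stage $j$ it always answers with these simplified formulas. The stage ends after the first query with $\|t(y)-\omega^j\|_\infty\le a/100$. We stop the run if stage $T$ ends.

The column $u_j$ appears only in the gated summand. By Lemma 2, the answers in stage $j$ before its last query depend only on $(u_i,\omega^i)_{i<j}$ and on the coordinate oracle for $\omega^j$. The last answer may also depend on $u_j$ and $\omega^j$.

**Agreement with the true oracle.** Consider a query or the output in stage $j$ of the auxiliary run. Given the history and $u_1,\dots,u_{j-1}$, each $u_i$ with $i\ge j$ is uniform on the unit sphere orthogonal to those columns. Chebyshev's inequality gives
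$$\Pr(w_i\ge1)\le\frac{4R_0^2}{d_x-T}.$$
Take $d_x\ge T+40R_0^2T(Q+1)$. With probability at least $9/10$, none of these events occurs. In that case the true and auxiliary runs agree, and the output has $w_T<1$ unless all $T$ stages end.

**Length of the stages.** Call a stage *short* if it ends within its first $k/100$ queries. Condition on the random seed, on $U$, and on all $\omega^i$ with $i\ne j$. The earlier stages do not depend on $\omega^j$. Stage $j$ is then a coordinate-oracle algorithm for $\omega^j$, which can recognize and output the query that ends the stage. That query hits $\omega^j$, so by Lemma 3 the stage is short with probability at most $1/4$.

If all stages end within $kT/300$ calls, at least $2T/3$ of them are short. By Markov's inequality this has probability at most $3/8$. Finally, $3/8+1/10<1/2$. ∎

**Proof of Theorem 2(2).** Replace the instance by $\alpha f(x/s,y)$ and $g(x/s,y)$, where
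$$s=\frac{6C_2\sqrt\epsilon}L,\qquad\alpha=\frac{36C_2\epsilon}L,\qquad T=\Big\lfloor\frac\Delta{54\alpha}\Big\rfloor .$$
For $C_0$ large enough, $T\ge1$ and $T=\Theta(L\Delta/\epsilon)$. By Lemma 4, (A2) holds and the gradient norm is at least $\frac65\sqrt\epsilon$ wherever $w_T(x/s)<4$. Lemma 5 gives the stated number of calls.

It remains to check (A3). By (2) and Proposition 1, $\sigma_k\le\ell/\mu$ and $k^3\le\kappa$. On $Y$ we have $\|t(y)\|\le D\sqrt{\sigma_k}$. The gradient of $\bar h$ has norm at most $5\mu/a$, and differentiating the convolution kernel bounds its third derivative by $O(\mu k^3/\delta)$.

The functions $\Theta_j$, $W_j$ and $\Upsilon$ are products of at most $T+k$ factors in $[0,1]$, so their first three derivatives are polynomially bounded in $T$ and $k$. The same holds for the first three derivatives of $E_j$, $\Pi$ and $\Psi$. The linear term of $g_0$ does not enter (A3), and no bound depends on $d_x$ or $n$. By the product and chain rules, (A3) holds with $\Lambda=P^{C_0}$ for a sufficiently large absolute $C_0$. ∎

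## Appendix E. Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3

**Upper bound.** Theorem 1 and Proposition 1 give the terms $\kappa^{1/3}$ and $d$.

If $\rho>0$, we may instead use the accelerated proximal gradient method as the inner solver, starting from the initial $v$ of Algorithm 1. Strong convexity gives $\|y_0-y^h\|^2\le2(\psi(y_0)-\min\psi)/\rho$, so $O(\sqrt{\ell/\rho})$ calls halve the gap. Restarting, and applying Appendix C.2, gives the remaining term.

**Lower bound.** Let $k=\lfloor\mathcal K/50\rfloor\ge200$. Take $Y=[-r,r]^k$ with $r^2=4002\mu k^2/\ell$, and $z=0$. Then $H(0)=2I/r^2$, so (2) holds with equality. Moreover,
$$\operatorname{diam}(Y)^2=\frac{16008\,\mu k^3}\ell\le D^2,\qquad\mu\sigma_1(0)=\frac\ell{2001k^2}\ge\rho,\qquad k\le d .$$
Both claims follow from Theorem 2. ∎

### E.2 Proof of Theorem 4

Proposition 1 gives $p\ge1$.

**Upper bound.** If $p=1$, apply Theorem 1 with $N=O(s^{1/3})$. Otherwise take $1<p'<p$. There is $c>0$ with $\underline\sigma_k\ge ck^{p'}$ for all $k$. The log-determinant in Definition 1 is then at most
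$$\int_0^\infty\log\Big(1+\frac s{cN^2u^{p'}}\Big)du=O\big((s/N^2)^{1/p'}\big).$$
Hence $N=O(s^{1/(p'+2)})$. Apply Theorem 1 and let $p'\uparrow p$.

**Lower bound.** There is nothing to prove if $p=\infty$. Otherwise take $p'>p$. For infinitely many $k$, some member of $\mathcal Y$ has a point $z$ with $\sigma_k(z)\le k^{p'}$. Theorem 2(1) gives $Q(2001k^{p'+2})>k/100$ for those $k\ge200$. Let $p'\downarrow p$.

**Examples.** Cubes of unit diameter have $p=1$, and a single box has $p=\infty$. For $1<p<\infty$, the boxes $\prod_{i\le n}[0,i^{-p/2}]$ have uniformly bounded diameter. They satisfy $H\succeq\operatorname{Diag}(8i^p)$ with equality at their centers, so their spectral exponent is $p$. ∎
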